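# INCREMENTAL IMPROVEMENT WITH TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Incremental methods change a policy a little at a time and try never to make it noticeably worse. It has been suggested that this requires non-parametric policies. We ask whether it does when the first and last policies are simple. For one performance measure it does not. Any two policies lie in a two parameter family which contains a nearly monotone path between them, for every start distribution that favors the second. The family is computed by rollouts at a cost independent of the number of states. Under an exploratory start distribution, a third parameter makes performance rise exactly linearly, with inverse polynomial slope. For two performance measures at once, non-parametric policies can be unavoidable.

## 1. INTRODUCTION

The manuscript [1] proposes to improve a policy in small steps under an exploratory performance measure ω, without noticeably decreasing the discounted average reward η. It argues that non-parametric function approximation is needed for this, but its section on the subject ends before a theorem is stated.

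A good policy may of course be hard to represent. We are interested in a different possibility. Suppose the current policy π₀ and a better policy π₁ are both simple. *Must an agent that moves gradually from one to the other, never getting worse, pass through complicated policies?*

The earlier constructions known to us all grow with the problem. Müller and Montúfar [3, Theorem 66] obtain monotone paths of table lookup policies by interpolating visitation frequencies. Zeng, Doan and Romberg [4] show that neural network policies can be joined without falling below the worse endpoint, a weaker property, provided the first layer has width at least 2|S|. Conservative policy iteration [2] makes detectable progress at every step, but it adds a new nearly greedy policy to a mixture each time.

We show that the two endpoints, a forward simulator and two real numbers suffice. The proof combines policy switching [5, 6] with the classical fact that the contours of a function on a square form a tree [7]. Throughout, π₁ is given, perhaps by a learner that optimizes ω. Our subject is the route to it.

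- In section 2, we define paths and the cost of a policy.
- In section 3, we explain why three natural paths fail.
- In section 4, the two parameter family is constructed.
- In section 5, we find a nearly monotone path in it, and then remove its plateaus.
- In section 6, we show that keeping both η and ω monotone can require a non-parametric policy.

## 2. Preliminaries

Consider a finite MDP with rewards in [0,1], discount γ and horizon T = 1/(1−γ). As in [1], the values $Q_\pi(s,a)$ and $J_\pi(s)$ include a factor 1−γ, so they lie in [0,1]. For start distributions $m_0$ and $m_e$ on states, let $\eta(\pi)=E_{m_0}J_\pi$ and $\omega(\pi)=E_{m_e}J_\pi$. All norms are maximum norms.

A *performance measure* is any function Φ of the policy such that, for c ≥ 0,

$$J_\pi\le J_{\pi'}+c \text{ at every state}\quad\Longrightarrow\quad \Phi(\pi)\le\Phi(\pi')+c.$$

Examples are η, ω, their minimum, and any quantile of $J_\pi(s)$ over start states.

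A *path* is a continuous curve $\pi^t$ of stationary policies, so it can be cut into steps that are arbitrarily small at every state. Its *drop* is $\sup_{t\le t'}[\Phi(\pi^t)-\Phi(\pi^{t'})]$. This counts losses accumulated over any number of steps.

A *gate* is a function x: S → [0,1]. We identify it with the policy

$$(1-x(s))\,\pi_0(a|s)+x(s)\,\pi_1(a|s).$$

A number u ∈ [0,1] also denotes the constant gate, so the gates 0 and 1 are π₀ and π₁.

A *rollout* runs a policy from s, stops after each action with probability 1−γ, and reports the last reward. Its mean is $J(s)$ and its expected length is T. Rollouts of x and x′ can be coupled to disagree with probability at most T‖x−x′‖. Hence

$$\|J_x-J_{x'}\|\le T\|x-x'\|. \tag{2.1}$$

We represent policies by a fixed randomized procedure with some parameters. To choose an action, it may sample π₀ and π₁ and call a simulator at states reachable from the current one. It keeps nothing between decisions, so it defines a stationary policy. Its *cost* is the expected number of simulator calls per decision, maximized over states.

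In examples, an action *pays* v if it gives reward v and leads to an absorbing state with reward v.

## 3. Why Do the Obvious Paths Fail?

In this section π₀ always takes action 0 and π₁ always takes action 1.

The first candidate is the straight line of constant gates. At the start state, let action 0 pay γ/2. Let action 1 give no reward and lead to a state where action a pays a. Then $\eta(u)=\gamma((1-u)/2+u^2)$, which drops by γ/16 although π₁ is optimal.

The second candidate switches states in decreasing order of $J_1-J_0$. At the start state i, let both actions give reward 1. Action 0 leads with equal probability to j or to an absorbing state with reward 1, and action 1 leads to k. Action 0 pays 0 at j and 2/3 at k, while action 1 pays 1 at both. For γ > 2/3 the order is j, i, k. Then η passes through 1−γ/2, 1, 1−γ/3, 1, so it drops by γ/3.

The third candidate, used in [3, 4], is the gate $t\,d_1/((1-t)d_0+t\,d_1)$, where $d_0,d_1$ are the visitation frequencies of π₀ and π₁. It makes η linear in t, but it depends on how a state is *reached*. Let the first action lead uniformly into a set U if it is 1, and into the complement of U if it is 0, all these states being otherwise identical. On these states the gate is the indicator of U for 0 < t < 1. Storing it takes Ω(|S|) bits, and forward simulation reveals none of them.

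## 4. A Two Parameter Family

It is known that following whichever of two policies has the higher value does at least as well as both [5, 6]. We need a version with an arbitrary and imprecise threshold.

**Lemma 4.1.** *(Switching) Let σ, σ′ be policies, let $D=J_{\sigma'}-J_\sigma$, and let $c_-\le c_+$. Suppose g: S → [0,1] is 0 wherever $D<c_-$ and is 1 wherever $D>c_+$. Put π = (1−g)σ + gσ′ and $e=T(c_+-c_-)/2$. Then either $J_\pi\ge J_\sigma-e$ at every state, or $J_\pi\ge J_{\sigma'}-e$ at every state.*

*Proof.* Let $p=\max_s(J_\sigma-J_\pi)$ and $p'=\max_s(J_{\sigma'}-J_\pi)$. We may assume both are positive. The Bellman equations give

$$J_\pi\ge(1-g)(J_\sigma-\gamma p)+g(J_{\sigma'}-\gamma p').$$

At a state attaining p, this reads $p\le(1-g)\gamma p+g(\gamma p'-D)$. Since γp < p, we must have g > 0 there, and

$$p\le\gamma p'-D\le\gamma p'-c_-.$$

At a state attaining p′, it reads $p'\le(1-g)(\gamma p+D)+g\gamma p'$. Thus g < 1 there, and $p'\le\gamma p+c_+$. Adding the two bounds gives $p+p'\le T(c_+-c_-)$. □

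The proof does not use the sign of the rewards. Negating them shows that switching toward the *worse* policy bounds the value from above. We will use both directions.

Fix 0 < δ ≤ 1/24, and set

$$w=\frac{\delta}{3T},\qquad N=\lceil 2w^{-2}\ln(1/w)\rceil,\qquad \psi(v)=\min\{1,\max\{0,v/w\}\}.$$

Let $\hat J_u(s)$ be the mean of N independent rollouts of the constant gate u from s. For u, z ∈ [0,1], define

$$x_{u,z}(s)=u+(1-u)\,E\,\psi\big(\hat J_1(s)-\hat J_u(s)+4z-2\big),$$

$$x_{u,-z}(s)=u-u\,E\,\psi\big(\hat J_u(s)-\hat J_0(s)+4z-2\big). \tag{4.1}$$

The expectations need not be computed. Drawing the rollouts once and flipping a coin implements the gate exactly, at cost at most 2NT.

The parameters range over the rectangle [0,1] × [−1,1]. On the *axis* z = 0 the gate is the constant u. The gate is 1 on the top side and on the upper half of the right side. It is 0 on the bottom side and on the lower half of the left side. The family depends on neither the start distribution nor Φ.

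**Lemma 4.2.** *The family satisfies*

$$\|x_{u,z}-x_{u',z'}\|\le(1+T/w)|u-u'|+(4/w)|z-z'|. \tag{4.2}$$

*For any performance measure, the function $F(u,z)=\Phi(x_{u,z})$ satisfies*

$$F(u,z)\ge\min\{F(u,0),\Phi(\pi_1)\}-\delta\qquad(z\ge0), \tag{4.3}$$

$$F(u,z)\le\max\{F(u,0),\Phi(\pi_0)\}+\delta\qquad(z\le0). \tag{4.4}$$

*Proof.* Coupling gives $E|\hat J_u(s)-\hat J_{u'}(s)|\le T|u-u'|$, and ψ is (1/w)-Lipschitz. This proves (4.2).

For (4.3), take σ = u, σ′ = 1 and c = 2−4z. Let g be the expectation in the first line of (4.1). By Hoeffding's inequality, $g\le e^{-Nw^2/2}\le w$ wherever D < c−w. Likewise g ≥ 1−w wherever D > c+2w. Rounding g to 0 or 1 at these states changes the values by at most Tw, and Lemma 4.1 then applies with e = 3Tw/2. As 5Tw/2 ≤ δ, we obtain (4.3).

For (4.4), negate the rewards and repeat the argument with σ = u and σ′ = 0. □

## 5. Improvement Without Setbacks

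Neither the axis nor the vertical lines of the rectangle need be monotone. Nevertheless, the rectangle contains a path that nearly is.

- In 5.1, we find this path by following contours.
- In 5.2, we make the improvement strict and detectable.
- In 5.3, we replace the simulator by a few features.

### 5.1. The Contour Walk

Divide the rectangle into a grid with spacing $1/\lceil T/w^2\rceil$ in u and $1/\lceil 4/w^2\rceil$ in z. Split each cell into two triangles. By (4.2), the gate travels a distance of at most 3w = δ/T along any edge. Hence F varies by at most δ along an edge.

Suppose each vertex v has an estimate $\hat F(v)$ within δ of F(v), which we read when we first visit v. Give v the label $\lfloor\hat F(v)/(3\delta)\rfloor$. Adjacent labels differ by at most one. A *band* is a maximal connected set of vertices with one label. Within a band, F varies by at most 5δ.

The *contour walk* starts at (0,0), moves continuously along edges, and repeats the following.

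1. Explore the current band by depth first search. On reaching a vertex with a different label, step back.
2. Move within the band to its rightmost vertex on the axis.
3. If this vertex is (1,0), stop. Otherwise take one step to the right.

**Theorem 5.1.** *(Two parameters suffice) Let 0 < ε ≤ 1 and δ = ε/24. For every performance measure Φ, the contour walk goes from π₀ to π₁ with drop at most*

$$\varepsilon+\max\{0,\Phi(\pi_0)-\Phi(\pi_1)\}.$$

*It makes $O(T^5/\varepsilon^4)$ moves, and its gates trace a curve of length $O(T^4/\varepsilon^3)$. Every policy on it has cost $O(T^3\varepsilon^{-2}\log(2T/\varepsilon))$.*

*Proof.* We first show that the bands, joined when adjacent, form a tree. Fix adjacent bands B and B′, and mark the grid edges between them. The labels of B and B′ differ by exactly one. If a triangle has a marked edge, its third vertex must carry one of these two labels, and so lies in B or B′. Thus every triangle has zero or two marked edges.

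Every closed walk in the grid is a sum of triangles modulo 2, so it uses marked edges an even number of times. A cycle of bands through the edge BB′ would lift to a closed walk using exactly one marked edge. There is therefore no such cycle.

Let $B_0,\dots,B_r$ be the path in this tree from the band of (0,0) to the band of (1,0). The axis meets every $B_i$. For i < r, after its last visit to $B_i$ the axis reaches $B_r$ without returning, so its next vertex lies in $B_{i+1}$. Hence the contour walk explores exactly $B_0,\dots,B_r$, in order. It spends $O(|B_i|)$ moves on $B_i$, and the grid has $O(T/w^4)$ vertices. This gives the bounds on moves and length. The cost is at most 2NT.

Now choose an axis vertex $(u_i,0)\in B_i$ for each i, and put $F_i=F(u_i,0)$. Let i < j. Go from $(u_i,0)$ straight up to the top side, then along the top and right sides to (1,0). This route joins $B_i$ to $B_r$, so it meets $B_j$. By (4.3), F is at least $\min\{F_i,\Phi(\pi_1)\}-\delta$ all along it. Therefore

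$$F_j\ge\min\{F_i,\Phi(\pi_1)\}-6\delta.$$

Similarly, go from $(u_j,0)$ straight down, then along the bottom and left sides to (0,0). This route meets $B_i$, so (4.4) gives

$$F_i\le\max\{F_j,\Phi(\pi_0)\}+6\delta.$$

If $F_i-F_j>6\delta$, these inequalities force $F_j\ge\Phi(\pi_1)-6\delta$ and $F_i\le\Phi(\pi_0)+6\delta$. In every case,

$$F_i-F_j\le12\delta+\max\{0,\Phi(\pi_0)-\Phi(\pi_1)\}.$$

While processing $B_i$, the walk stays on edges with an endpoint in $B_i$, where F is within 6δ of $F_i$. This adds at most 12δ to the drop. □

The bound covers every policy that the walk visits, including those it tries and rejects. For Φ = η, each estimate can be made by running the current policy for $O(\varepsilon^{-2}\log(2T/(\varepsilon\kappa)))$ episodes. All the estimates are then accurate with probability at least 1−κ. The agent does not need to know $m_0$.

Since the walk ends exactly at π₁, the representation does not grow when it is used repeatedly. Suppose a learner supplies any number of policies with nondecreasing η from a class with d parameters. Joining consecutive ones gives a path that uses 2d+2 parameters at any time. Its total drop is at most 2ε, because each leg stays within ε of the interval between its endpoint values.

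### 5.2. What about plateaus?

The walk spends most of its time making no progress. In general some plateau is unavoidable. If reward requires action 1 at two consecutive states, then $\eta(x)\le\|x\|^2$, so every direction has zero slope at π₀.

The purpose of ω in [1] is to prevent this, and it does so for our policies as well. Let $d_x$ be the discounted state distribution of x, started from $m_e$.

**Theorem 5.2.** *(Linear ascent) Suppose $d_1\le Cm_e$ and $\omega(\pi_1)-\omega(\pi_0)>\varepsilon>0$. There is a path of gates $x^t$ with $x^0=0$ such that*

$$\omega(x^t)=\omega(\pi_0)+t,\qquad\|x^t-x^{t'}\|\le\Lambda|t-t'|$$

*for $0\le t,t'\le\omega(\pi_1)-\omega(\pi_0)-\varepsilon$. These gates come from one procedure with three real parameters. Both its cost and Λ are polynomial in T, C and 1/ε.*

*Proof.* We correct the contour walk by a single conservative step of the kind used in [2]. Let

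$$G_x(s)=\sum_a(\pi_1(a|s)-\pi_0(a|s))\,Q_x(s,a).$$

Then $\|G_x-G_{x'}\|\le2T\|x-x'\|$ and $d_x\ge m_e/T$. Subtracting Bellman equations gives the performance difference identity of [2]:

$$\omega(x')-\omega(x)=T\sum_s d_{x'}(s)\,(x'(s)-x(s))\,G_x(s). \tag{5.1}$$

Set $\beta=\varepsilon/(3TC)$, $\alpha_0=\beta/(2T^2)$ and $N'=\lceil T^2/\beta^2\rceil$. For a gate y, let $\hat G_y(s)$ be the mean of N′ independent differences of two rollouts of y, whose first actions are drawn from π₁ and π₀ respectively. Then $E|\hat G_y-G_y|\le\beta/T$. Define

$$k_y(s)=(1-y(s))\Pr(\hat G_y(s)>0).$$

Write $G^+=\max\{G,0\}$. Since $G\,\mathbf 1[\hat G>0]\ge G^+-|\hat G-G|$, we have

$$k_yG_y\ge(1-y)G_y^+-\beta/T.$$

Suppose ω(y) ≤ ω(π₁)−ε. Applying (5.1) to the gates y and 1, and using $d_1\le Cm_e$, gives $E_{m_e}[(1-y)G_y^+]\ge3\beta$. Applying it again, for $0\le\alpha<\alpha'\le\alpha_0$, gives

$$\frac{\omega(y+\alpha'k_y)-\omega(y+\alpha k_y)}{\alpha'-\alpha}\ge E_{m_e}[(1-y)G_y^+]-\beta-2T^2\alpha_0\ge\beta. \tag{5.2}$$

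Thus α can raise ω by any amount up to βα₀.

Apply Theorem 5.1 to ω with accuracy ε′ = βα₀/2. Write its path as $y_\tau$, 0 ≤ τ ≤ 1, with Lipschitz constant $L=O(T^4/\varepsilon'^3)$. Put

$$H(\tau)=\max_{\tau'\le\tau}\omega(y_{\tau'})+\varepsilon'\tau.$$

This function is continuous and rises at rate at least ε′. Also H(0) = ω(π₀), H(1) ≥ ω(π₁), and

$$0\le H(\tau)-\omega(y_\tau)\le\beta\alpha_0.$$

For t in the stated range, let τ(t) solve H(τ) = ω(π₀)+t. The gate $y=y_{\tau(t)}$ has ω(y) ≤ ω(π₁)−ε. By (5.2), there is a unique α(t) ∈ [0,α₀] for which $x^t=y+\alpha(t)k_y$ has performance ω(π₀)+t. In particular $x^0=0$.

Coupling the rollouts gives $\|k_y-k_{y'}\|\le(1+2N'T)\|y-y'\|$. For fixed α, the gate is therefore K-Lipschitz in t, where K = (2+2N′T)L/ε′. By (2.1) and (5.2),

$$\beta|\alpha(t)-\alpha(t')|\le(1+TK)|t-t'|.$$

So we may take Λ = K + (1+TK)/β.

To implement $y+\alpha k_y$, first run the procedure for y. If it selects π₀, then with probability α compute $\hat G_y(s)$, and switch to π₁ if this is positive. The parameters are (u,z,α), and the cost is O(N′T) times the cost bound for y. □

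Although the policies use finitely many noisy rollouts, the ascent is exact. Increasing t by ξ/Λ changes the gate by at most ξ and gains ξ/Λ, which $O(\Lambda^2/\xi^2)$ episodes detect with constant confidence. The polynomials are large, and we have not tried to reduce them.

**Corollary 5.3.** *Let 0 < ε ≤ 1/2. Suppose π₁ is optimal, and its discounted state distributions from both $m_0$ and $m_e$ are at most $Cm_e$. There is a path from π₀, with the polynomial bounds of Theorem 5.2, along which (1−ε)η + εω rises linearly and η has drop at most 2ε. It ends at a policy that is ε-optimal for both η and ω.*

*Proof.* Apply Theorem 5.2 to the start distribution $(1-\varepsilon)m_0+\varepsilon m_e$, with constant C/ε and accuracy ε². If the initial gap is at most ε², stay at π₀. Since ω lies in [0,1], η can fall by at most ε/(1−ε). At the end, the two optimality gaps are nonnegative and their weighted sum is at most ε². □

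So a measure with a detectable signal can be optimized, without noticeably decreasing η, by policies whose description does not grow with the state space.

### 5.3. Is the simulator needed?

The rollouts in (4.1) serve only to estimate the values of constant gates. A few features, fixed before Φ is known, can do this instead.

**Theorem 5.4.** *There are $k=O(\sqrt T\log(2T/\varepsilon))$ and numbers $v_0,\dots,v_k\in[0,1]$, depending only on T and ε, with the following property. Replace $\hat J_u$ in (4.1) by the polynomial in u that interpolates $J_{v_0},\dots,J_{v_k}$. Then the drop bound of Theorem 5.1 holds, with polynomially many moves.*

*Proof.* We have $J_u=(1-\gamma)(I-\gamma P_u)^{-1}R_u$, where the transition matrix $P_u$ and the reward vector $R_u$ are affine in u. For complex u with |u|+|1−u| ≤ 1+1/(2T), we get $\|\gamma P_u\|\le1-1/(2T)$ and $\|J_u\|\le3$. This region is a Bernstein ellipse for [0,1], with parameter $\rho\ge1+T^{-1/2}$.

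For a function analytic and bounded by 3 in this ellipse, interpolation at k+1 Chebyshev points has error at most $12\rho^{-k}/(\rho-1)$ [10, Theorem 8.2]. The stated k makes this at most w. The points include 0 and 1, so each value difference in (4.1) has error at most w. The boundary values of the family and the bounds (4.3) and (4.4) follow as before, now without rounding.

The interpolant is bounded by 2, so Markov's polynomial inequality bounds its derivative by 4k². Use 4k² in place of T in (4.2) and in the grid spacing for u. □

Each gate is now a single ramp unit applied to a linear combination of k+1 features.

## 6. When Are Non-Parametric Policies Needed?

The family of section 4 serves every performance measure, but the path depends on the measure. Let us now ask for one path that is monotone for both η and ω. This can force the agent to solve an arbitrary planning problem along the way. The construction exploits the nonconvexity of the set of value functions [9].

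**Theorem 6.1.** *(Two measures) Let M be an MDP with γ ≥ 1/2, a start distribution μ and a policy σ. Write $g(\pi)=E_\mu(J_\pi-J_\sigma)$. We can add six states, and choose $m_0,m_e$ and policies π₀, π₁ equal to σ on M, so that the following hold.*

1. *The policies π₀ and π₁ have equal η and equal ω.*
2. *Every path from π₀ to π₁ on which both drops are at most ε contains a policy with g ≥ 1/2 − 8ε.*
3. *If some policy has g ≥ 1/2, then some path from π₀ to π₁ keeps both η and ω constant.*

*Proof.* Add absorbing states with rewards 0, 1/2 and 1, and three states with actions 0 and 1.

- At $s_1$, action a pays a.
- At $s_2$, action a pays 1−a.
- At $s_3$, action 0 gives reward 1/2 and leads to $s_1$, while action 1 pays 1/2.

Let $\pi_a$ take action a at these states. Let $m_0$ give weight 1/3 each to $s_1$, $s_2$ and μ. Let $m_e$ give weights 2/(2+γ) to $s_3$ and γ/(2+γ) to $s_2$. If $p_i$ is the probability of action 1 at $s_i$, then

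$$3\,(\eta-\eta(\pi_0))=p_1-p_2+g,$$

$$(2+\gamma)(\omega-\omega(\pi_0))=\gamma\,[(1-p_3)(2p_1-1)+1-p_2].$$

Both right sides vanish at π₁, which proves the first claim.

Any path has a point where $p_1=1/2$. There ω ≤ ω(π₁)+ε, so $1-p_2\le5\varepsilon$. Also η ≥ η(π₀)−ε, so $g\ge p_2-1/2-3\varepsilon$. This proves the second claim.

For the third, run policy iteration in M from σ, interpolating linearly between iterates, until g first equals 1/2. Each interpolated policy is at least as good as the preceding iterate, so 0 ≤ g ≤ 1/2 throughout. During this stage set $(p_1,p_2,p_3)=(g,2g,0)$. Next raise $p_3$ to 1. Finally retrace the path in M with $(p_1,p_2,p_3)=(1-g,1,1)$. Both right sides remain zero. □

If M has no room for improvement and ε < 1/16, no path serves both measures. Thus the rectangle in Theorem 5.1 cannot be replaced by a single arc chosen before the start distribution. If instead M is hard, we obtain a lower bound on representation.

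**Corollary 6.2.** *Let T ≥ 40, h = ⌊T/8⌋ and n ≥ 1. Fix a procedure with at most n/128 bits of parameters and cost at most $2^h/(512h)$. There is an instance of Theorem 6.1, with $O(n2^h)$ states and σ uniform, in which some path from π₀ to π₁ keeps η and ω constant. Yet every such path, and indeed every path with both drops at most 1/32, contains a policy whose value from μ exceeds that of every policy of the procedure by at least 1/16.*

The proof is in the appendix. The agent needs either exponential cost in T or, for fixed T, a number of parameter bits proportional to |S|.

This lower bound uses the requirement that the path end at π₁, which is not optimal in the example. We claim no lower bound when π₁ is optimal.

## 7. Appendix

Here we prove Corollary 6.2, using the hidden leaf construction of [8].

*Proof.* Let M consist of n binary trees of depth h, with μ uniform on the roots. Internal states give no reward. In each tree one secret leaf pays 1 and the other leaves pay 0. Since $\gamma^h\ge1-h/T\ge7/8$, the best policy has $g=\gamma^h(1-2^{-h})>1/2$. By Theorem 6.1, a path with constant η and ω exists. Moreover, every path with both drops at most 1/32 contains a policy with value at least 1/4 from μ.

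Choose the secrets independently and uniformly, and fix the parameters of the procedure. Let $q=2^h/(512h)$. Let $X_i$ be the probability, given the secrets, of reaching the secret leaf from root i. The procedure only simulates reachable states, so the $X_i$ are independent.

The h decisions of an episode use at most hq calls in expectation. They therefore use more than 16hq calls with probability at most 1/16. Until the secret leaf is queried, the run agrees with a run in which no leaf pays. Success within 16hq calls thus requires the secret to be among the first 16hq queries of that run, or to be its final leaf. As h ≥ 5,

$$EX_i\le\tfrac1{16}+(16hq+1)2^{-h}\le\tfrac18.$$

By Hoeffding's inequality, the mean of the $X_i$ is at least 3/16 with probability at most $e^{-n/128}$. There are at most $2^{n/128}$ parameter settings, and $2^{n/128}e^{-n/128}<1$. Hence for some choice of secrets, every policy of the procedure has value below 3/16 from μ. □
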